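# Random Convolutional Neural Networks Attain the VC Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—For rectified networks, VC theory asks for a training set of size roughly the number of weights times the depth. The networks known to need this many examples are built by hand, and the bound is often regarded as a worst-case artifact. We prove that, up to logarithmic factors, it is attained by a random network. Consider a rectified Convolutional Neural Network (CNN) with $d$ layers, a large number $k$ of channels, mean subtraction after each rectifier, and independent Gaussian weights. For every input distribution with a density, and for $C\log k\le d\le e^{ck}$, no algorithm predicts its labels noticeably better than chance from fewer than $c\,k^2d^2/\log k$ examples, even if it chooses them itself. Conversely, $Ck^2d^2$ examples suffice. The network has only order $k^2d$ weights.**

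## I. Introduction

How many examples does a CNN of depth $d$ require? Kabkab, Hand and Chellappa [1] showed that order $d^4$ examples suffice when the layer sizes are fixed. Their experiments needed far fewer, and they attributed the gap to the fact that VC bounds ignore the input distribution and the training algorithm. This raises a basic question: how much of the dependence on depth remains for a typical network under an ordinary distribution?

For rectified networks, the worst case is well understood. With $\mathcal W$ weights and $d$ layers, the largest possible VC dimension is $\mathcal Wd$ up to logarithmic factors [2], [3], and the upper bound carries over to shared weights [4]. The lower bounds [2], [3], [5] store many bits in each weight and use specially designed layers to read them out. Such constructions can fit any well-separated sample [6], but they say nothing about networks whose weights were not designed for the purpose.

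Average-case results have pointed in the opposite direction. For certain priors on deep rectified networks, the sample complexity is at most linear in the depth [7]. Random interpolating networks generalize from few examples when the target is a much smaller network [8], [9]. Random deep networks are known to be hard for statistical query algorithms [10], [11], but this does not limit what an unrestricted algorithm can do with a given sample. To our knowledge, no sample lower bound superlinear in $\mathcal W$ was known for a network with independent Gaussian weights.

In this paper, we show that the extra factor $d$ is typical. We consider CNNs in which each rectifier is followed by mean subtraction, a simple form of the contrast normalization used in [1]. When the weights are Gaussian, the number of examples needed to learn the network lies between $c\,\mathcal Wd/\log k$ and $C\,\mathcal Wd$, where $k$ is the number of channels. The lower bound holds for every input distribution with a density and for every algorithm, and below it the test error stays close to $1/2$. It also shows that the network cannot be compressed to fewer than order $d/\log k$ bits per weight by any method.

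The proof builds on several known ideas. Random layers can stretch small distances exponentially [12], and centered activations drive Gram matrices toward the identity in wide networks [11], [13]. Deducing mixing from the joint motion of several points is standard for random flows [14]. We also use a collision argument of the kind found in randomness extraction [15]. Two steps are new. The first is a moment bound for order $k$ labels at once, which decays like $e^{-ckd}$. The second examines the classifier at a different spatial scale for each group of layers, so that the information contributed by different groups can be added.

Section II describes the architecture, section III states the results, and section IV proves the lower bound.

## II. Network architecture

Let $\Lambda=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ be a grid with $P$ positions. Let $F\subseteq\Lambda$ be a filter support which contains $0$ and generates $\Lambda$, such as a $3\times3$ window. A *map* $h$ assigns a vector $h(p)$ of channels to each position, and $\|h\|^2=\sum_p|h(p)|^2$. Its *patch* at $p$ is
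$$X_p(h)=|F|^{-1/2}\big(h(p+f)\big)_{f\in F}.$$
Note that $\sum_p\langle X_p(h),X_p(h')\rangle=\langle h,h'\rangle$. The input has $n_0$ channels, where $n_0|F|\ge2$, and all later maps have $k$ channels. Each of the $d$ layers consists of:

(i) *a filter bank sublayer*, which computes the pre-activations $g(p)=WX_p(h)\in\mathbb R^k$, with one matrix $W$ shared by all positions.

(ii) *a rectification sublayer*, which replaces $g(p)$ by its positive part $g(p)_+$.

(iii) *a normalization sublayer*, which subtracts the mean over channels. Its output is $h'(p)=\Phi(g(p))$, where
$$\Phi(g)=\frac{c_0}{\sqrt k}\,\Pi g_+,\qquad \Pi=I-\frac1k\mathbf 1\mathbf 1^{\top},\qquad c_0^2=\frac{2\pi}{\pi-1}.$$

A fully connected unit turns the last map $h_d$ into the label $y_\theta(x)=\operatorname{sign}\langle w,h_d\rangle\in\{-1,1\}$, with $\operatorname{sign}0=1$. Here $\theta=(W_1,\dots,W_d,w)$ has $\Theta(k^2d)$ entries, which we take to be independent standard Gaussians.

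The layers are positively homogeneous. The label is therefore unchanged if we rescale the variance of any layer, or divide each map by its overall standard deviation. For $P=1$, the model is the fully connected ReLU network with layer normalization after each rectifier. Compared with [1], we omit the tanh, the pooling and the position-dependent divisor, and we use circular padding.

## III. Relationship between depth and sample size

### A. Problem formulation

A learner receives a training set $S$ drawn from $\mathcal D_S$ and labeled by $y_\theta$. It outputs a classifier $\hat y$, which need not be a CNN. The learner knows the architecture, the law of $\theta$ and the input distributions, and its running time is unlimited. Its test error is
$$e_T(\hat y)=\Pr_{x\sim\mathcal D_T}[\hat y(x)\ne y_\theta(x)].$$
Expectations are taken over $\theta$, $S$ and the learner's randomness.

Throughout, we fix $\Lambda$, $F$, $n_0$, a number $\eta\in(0,1/2)$, and a distribution $\mathcal D_T$ with a Lebesgue density. The letters $c,C$ denote positive constants which depend only on these data. Every statement is made for
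$$k\ge C,\qquad C\log k\le d\le e^{ck}, \tag{1}$$
with $C$ large enough and $c$ small enough. The symbol $o(1)$ refers to $k\to\infty$, uniformly in this range. An exponential limit on $d$ is unavoidable: for $P=1$, each layer sends a given input to zero with probability at least $2^{-k}$.

### B. Same training and testing distribution

We begin with the observation that order $d$ bits per weight determine most labels.

**Lemma 1** *There is a constant $C_0$ with the following property. Feed a fixed map $a\neq0$ to any one of the layers. With probability $1-o(1)$, its label is unchanged by every perturbation which moves $a$ by at most $e^{-C_0d}\|a\|$ and each weight by at most $e^{-C_0d}$.*

*Proof:* Except with probability $de^{-ck}$, all weight matrices and $w$ have norm at most $C\sqrt k$, and no layer reduces the norm of the current map by more than half. Since $w$ is Gaussian, $|\langle w,h_d\rangle|\ge4^{-d}\|a\|$ except with further probability $2^{-d}$. Each layer is $C$-Lipschitz, so a perturbation of size $\Delta\le1/k$ changes $\langle w,h_d\rangle$ by at most $k^2C^d\Delta\|a\|$. Finally, $k\le e^d$. ■

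**Theorem 1** *If $\mathcal D_S=\mathcal D_T$ and $|S|\ge Ck^2d^2$, some learner achieves $\mathbb E\,e_T\le\eta$.*

*Proof:* Minimize the training error over networks whose weights are multiples of $e^{-C_0d}$ in $[-k,k]$. There are $e^{O(k^2d^2)}$ such networks. By Lemma 1, the best of them has expected error $o(1)$. By Hoeffding's inequality and a union bound, the expected excess error is $O(\sqrt{k^2d^2/|S|})$. ■

Our main result is the converse.

**Theorem 2** *If $|S|\le c\,k^2d^2/\log k$, every learner has $\mathbb E\,e_T\ge\frac12-\eta$.*

The sample complexity of a random CNN is thus quadratic in its depth, although the number of weights is only linear in it.

### C. Different training and testing distributions

No choice of training distribution avoids Theorem 2. We prove this in a form which allows any kind of access to the target. Below, $I$ denotes mutual information.

**Theorem 3** *Let $Z$ be any random variable, jointly distributed with $\theta$, and let $\hat y$ be a classifier determined by $Z$. If $\mathbb E\,e_T(\hat y)\le\frac12-\eta$, then*
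$$I(Z;\theta)\ge c\,\frac{k^2d^2}{\log k}. \tag{2}$$

To deduce Theorem 2, let $Z$ consist of the training inputs, the learner's randomness and the labels. The first two are independent of $\theta$, so $I(Z;\theta)\le|S|\log2$.

**Corollary 1** *With $m=c\,k^2d^2/\log k$, the following hold.*

*(i) Theorem 2 remains true if the learner chooses its training inputs adaptively.*

*(ii) No encoding of $\theta$ in $m$ bits can be decoded to a classifier with $\mathbb E\,e_T\le\frac12-\eta$.*

*(iii) Every fixed class $\mathcal H$ with $\mathbb E\inf_{\hat y\in\mathcal H}e_T(\hat y)\le\frac12-\eta$ has VC dimension at least $m$.*

*Proof:* In (i), $Z$ consists of the learner's randomness and the $|S|$ answers. In (ii), $Z$ is the code. In (iii), $\mathcal H$ has a cover of size $e^{C\,\mathrm{VCdim}(\mathcal H)}$ which approximates each member up to disagreement probability $\eta/2$ under $\mathcal D_T$ [16]. Let $Z$ be the best element of the cover, and apply Theorem 3 with $\eta/2$. ■

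## IV. Proof of the lower bound

We show that the labels along one short segment reveal order $kd$ bits about a given layer. Order $k$ suitably placed segments reveal different bits. This can be repeated once every $C\log k$ layers, which gives (2).

We use two published facts.

*Covariance estimation* [17, Sec. 4.6]. Take $k$ independent copies of a centered vector in $\mathbb R^s$ whose one-dimensional marginals are subgaussian with variance proxy $\sigma^2$. With probability at least $1-4e^{-u}$, their sample covariance differs from the true covariance, in operator norm, by at most
$$C\sigma^2\Big(\sqrt{(s+u)/k}+(s+u)/k\Big). \tag{3}$$
This includes the effect of subtracting the sample mean.

*Gaussian Hölder inequality* [18, Theorem 1]. Let $(G_1,\dots,G_M)$ be centered and jointly Gaussian. If its covariance is at most twice its block diagonal part, then
$$\mathbb E\prod_i|f_i(G_i)|\le\prod_i\big(\mathbb Ef_i(G_i)^2\big)^{1/2}. \tag{4}$$

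We fix
$$K=96/\eta^2,\qquad \varepsilon=1/(48K^2).$$

### A. Separation of many inputs

An *image* is a family of $P$ nonzero patch vectors in a Euclidean space, and we identify a map with its patches. A *configuration* $\mathbf X=(X^1,\dots,X^M)$ is a family of images in a common space. Its *sites* are the pairs $(i,p)$. A Gaussian layer can be applied to any configuration, and the law of the result depends only on the Gram matrix of the patches.

Let $R$ be the Gram matrix of the normalized patches and put $E=R-I$. Let $\delta$ be the smallest sine of the angle between patches at distinct sites, with $\delta=1$ if there is only one site. We always assume $\delta>0$. For absolute constants $c_1\in(0,\frac12)$ and $\lambda\in(0,1)$, chosen below, let $H_1,H_2$ be the least nonnegative integers such that
$$\delta\ge c_1\,1.1^{-H_1},\qquad\|E\|\le\varepsilon\lambda^{-H_2}.$$
The *height* of the configuration is $H=2H_1+H_2$. An image *survives* a layer if each of its positions has at least $k/4$ positive pre-activations.

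**Lemma 2** *There is $c_2>0$ such that the following holds for configurations with at most $c_2k$ sites. Let $\mathbf X'$ be the configuration after one layer, let $\mathcal S$ be the event that all images survive, and put $J=\big(H(\mathbf X')-(H(\mathbf X)-1)_+\big)_+$. Then*
$$\Pr[\mathcal S^c]\le e^{-c_2k},\qquad\Pr[\mathcal S,\ J\ge j]\le e^{-c_2kj}\quad(j\ge1).$$

*Proof:* The first bound is a binomial tail estimate.

For the second, let $R'$ be the normalized Gram matrix of the output vectors $h^i(p)$. The normalized Gram matrix of the new patches is $\sum_{f\in F}D_fR'_fD_f$. Here $R'_f$ is $R'$ with positions shifted by $f$, and the $D_f$ are diagonal with $\sum_fD_f^2=I$. By Cauchy–Schwarz, this operation increases neither $\|R'-I\|$ nor the largest absolute off-diagonal entry. It therefore suffices to bound the height computed from $R'$.

By homogeneity, we may assume that the input patches are unit vectors. The pre-activations then form $k$ independent rows with law $N(0,R)$. Put $\phi(z)=c_0(z_+-1/\sqrt{2\pi})$, which has Gaussian mean $0$ and variance $1$. The Gram matrix of the outputs is the sample covariance of the rows after $\phi$ is applied. The true covariance is $\kappa(R)$, taken entrywise, where
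$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)-1}{\pi-1}=\sum_{j\ge1}q_j\rho^j .$$
We have $q_j\ge0$, $\sum q_j=1$, $q_4>0$, and $\chi:=\kappa'(1)=\pi/(\pi-1)\in(1.466,1.467)$.

*Typical angles.* Take two sites with correlation $\rho$ and pre-activations $g,g'$, and let $r^2=2-2\rho$. The coordinates of $\phi(g)$ and of $(\phi(g')-\phi(g))/r$ are uniformly subgaussian. Apply (3) to this pair and take the determinant. For any small fixed $\zeta$, with probability $1-e^{-ck}$, the squared sine of the new angle is
$$1-\kappa(\rho)^2+O(\zeta r^2).$$
The ratio $(1-\kappa(\rho)^2)/r^2$ is positive and continuous on $[-1,1)$, and tends to $\chi>1.1^2$ as $\rho\to1$. Also, $r$ is at least the old sine. Hence there is an absolute $c_1$ such that, with probability $1-e^{-ck}$,
$$\delta'\ge\min\{1.1\delta,c_1\}. \tag{5}$$

*Typical operator norm.* Entrywise multiplication by a correlation matrix is a contraction in operator norm. Since $E$ has zero diagonal, $E^{\circ j}=R^{\circ(j-1)}\circ E$, so $\|E^{\circ j}\|\le\|E\|$. Moreover, $0\le E^{\circ4}\le(1-\delta^2)E^{\circ2}$ entrywise. Therefore
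$$\|\kappa(R)-I\|\le(1-q_4\delta^2)\|E\|.$$
By Gaussian concentration, the rows have variance proxy $c_0^2\|R\|$. Apply (3) to all sites together and to each site separately. If $c_2$ is small, then $\|R'-\kappa(R)\|\le\zeta(1+\|E\|)$ with probability $1-e^{-ck}$. Set $\lambda=1-q_4c_1^2/2$ and take $\zeta$ small in terms of $\varepsilon$. Then
$$\|R'-I\|\le\begin{cases}\lambda\max\{\|E\|,\varepsilon\}&\text{if }H_1=0,\\ \lambda^{-1}\max\{\|E\|,\varepsilon\}&\text{otherwise.}\end{cases}$$
Together with (5), this gives $J=0$ with probability $1-e^{-ck}$.

*Large jumps.* Write $g'=\rho g+s\xi$, where $s$ is the old sine and $\xi$ is an independent standard Gaussian vector. On $\mathcal S$, there is a set $A$ of $\lceil k/4\rceil$ coordinates on which $g'>0$, and
$$\operatorname{dist}\big(\Phi(g'),\mathbb R\Phi(g)\big)\ge\frac{c_0}{\sqrt k}\operatorname{dist}\big(g'_A,\operatorname{span}\{\mathbf 1_A,(g_+)_A\}\big).$$
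For fixed $g$ and $A$, the last distance is the norm of a shifted Gaussian vector with coordinate variance $s^2$, in at least $k/5$ dimensions. A union bound over the at most $2^k$ sets $A$ gives, for small $t$,
$$\Pr\big[\mathcal S,\ \operatorname{dist}(\Phi(g'),\mathbb R\Phi(g))\le ts\big]\le(Ct)^{k/5}.$$
The same argument gives $\Pr[\mathcal S,\ |\Phi(g)|\le t]\le(Ct)^{k/5}$.

Now use (3) with $u=k\log(1/t)$. Except with probability $Ckt^k$, all outputs have norm at most $1/t$ and their Gram matrix has norm at most $\|R\|/t$. So for small $t$, outside an event of probability $t^{k/10}$, survival implies $\delta'\ge t^2\delta$ and $\|R'\|\le t^{-3}\|R\|$. These inequalities give $J\le C\log(1/t)$. This proves the claim for large $j$, and the typical estimates cover bounded $j$. ■

In particular, except with probability $2Le^{-c_2k}$, all images survive $L$ layers and the height falls by at least one at each layer until it reaches zero.

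### B. Moments of the labels

Fix an integer $B\ge1000$ such that $H\le B$ whenever $\|E\|\le P$ and all entries of $E$ lie in $[-\frac12,\frac12]$. Call $\nu=\lceil H/B\rceil$ the *level* of a configuration.

Rare events can merge inputs permanently, and the labels can have a small common bias. We remove both effects by modifying the label every $B$ layers. Let $u_0(h)=\operatorname{sign}\langle w,h\rangle$. For $1\le b\le d/B$, define $\psi_b$ and $u_b$ recursively as follows.

Given pre-activations $G$ for layer $d-bB+1$, complete that layer and apply the next $B-1$ layers, obtaining an image $X'$. Put $\psi_b(G)=u_{b-1}(X')$ if the image survives these $B$ layers and $H(X')\le B$. Otherwise put $\psi_b(G)=0$. With $W$ the matrix of layer $d-bB+1$, define
$$\mu_b(X)=\mathbb E_W\psi_b(WX),\qquad u_b(X)=\psi_b(WX)-\mu_b(X).$$
The random function $\psi_b$ is independent of $W$, and $|u_b|\le2^b$. For images in another Euclidean space, $W$ stands for a standard Gaussian matrix on that space.

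**Lemma 3** *There is $c_3>0$ such that the following hold.*

*(i) For every configuration of level $\nu$ with an even number $M\le c_3k$ of images,*
$$\Big|\mathbb E\prod_{i=1}^Mu_b(X^i)\Big|\le\big(K^{-b}(4K)^{\nu}\big)^M.$$

*(ii) If a fixed map $X$ of height at most $B$ is fed to layer $d-bB+1$, then $\mathbb E|u_b(X)-\operatorname{label}(X)|\le3/K$.*

*Proof:* We prove (i) by induction on $b$. The case $b=0$ is trivial.

After $B$ layers, the level is at most $(\nu-1)_++J_*$, where $J_*$ is the sum of the $B$ jumps of Lemma 2. If $c_3$ is small, that lemma gives $\mathbb E[(4K)^{MJ_*};\text{all survive}]\le2$. Conditioning on these layers and applying the induction hypothesis, we obtain
$$\Big|\mathbb E\prod_i\psi_b(WX^i)\Big|\le2\big(K^{1-b}(4K)^{(\nu-1)_+}\big)^M. \tag{6}$$

Suppose first that $\nu\ge1$. Expand $\prod_iu_b(X^i)$ into $2^M$ terms. A factor $\mu_b(X^i)$ amounts to giving image $i$ its own independent matrix, or equivalently to moving it into its own orthogonal subspace. This replaces $R$ by a block diagonal part of itself, so it does not increase the height. Each term therefore obeys (6). Since $2\cdot2^M\le4^M$, the claim follows.

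Suppose now that $\nu=0$, so that $\|E\|\le\varepsilon$. Condition on $\psi=\psi_b$ and put $G_i=WX^i$. Let $\Gamma$ be the covariance of $(G_1,\dots,G_M)$ and $D$ its block diagonal part. Then $(1-3\varepsilon)D\preceq\Gamma\preceq(1+3\varepsilon)D$. With $\rho=\sqrt{3\varepsilon}=1/(4K)$, we can write
$$G_i=\sqrt{1-\rho^2}\,N_i+\rho\,G_i'.$$
Here $N_i$ and $G_i'$ each have the law of $G_i$, the $N_i$ are independent of each other and of $(G_i')$, and $(G_i')$ has covariance at most $2D$.

Let $T_\rho f(g)=\mathbb Ef(\rho g+\sqrt{1-\rho^2}N_i)$, and let $\|\cdot\|_i$ be the $L^2$ norm for the law of $G_i$. Integrating out the $N_i$ and applying (4) gives
$$\Big|\mathbb E_W\prod_iu_b(X^i)\Big|\le\prod_i\big\|T_\rho(\psi-\mu_b(X^i))\big\|_i\le(2\rho)^M\prod_i\|T_{1/2}\psi\|_i . \tag{7}$$
The last step holds because $T_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$, and the component of degree zero has been removed.

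By Hölder's inequality, the expectation of the last product is at most $\max_i\mathbb E\|T_{1/2}\psi\|_i^M$. The key point is that this is again a moment of the form (6). Indeed, $\|T_{1/2}\psi\|_i^2$ is the mean of $\psi(G)\psi(\tilde G)$, where $G,\tilde G$ are copies of $G_i$ with correlation $1/4$. Raising it to the power $M/2$ produces $M/2$ independent such pairs. The corresponding configuration has $\|E\|\le1/2$, so its level is at most $1$. By (6) and (7),
$$\Big|\mathbb E\prod_iu_b(X^i)\Big|\le2(2\rho)^MK^{(1-b)M}\le K^{-bM}.$$

For (ii), unroll the definition of $u_b$. The result is the label, multiplied by the indicator that no cutoff occurs, minus one term for each $j\le b$. The $j$-th term is either zero or equal to $\mu_j(X')$, where $X'$ has height at most $B$ and is independent of $\psi_j$. By Lemma 2, a cutoff occurs with probability $o(1)$.

For fixed $X'$, the quantity $\mathbb E\mu_j(X')^2$ is the moment (6) for two orthogonal copies of $X'$. It is therefore at most $2K^{2-2j}$. For $j=1$, we need a better bound. With probability $1-o(1)$, the two copies reach the output with joint height zero. Their maps, and hence their labels, then have correlation at most $\varepsilon$ in absolute value. Thus $\mathbb E\mu_1(X')^2\le2\varepsilon$. The total error is at most
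$$o(1)+\sqrt{2\varepsilon}+\frac{\sqrt2}{K-1}\le\frac3K.\qquad■$$

### C. Labels along short segments

A segment of maps $\gamma_t=(1-t)\gamma_0+t\gamma_1$, $t\in[0,1]$, with nonzero patches is *regular* if, for all $t,t'$ and all $p\ne p'$,

(R1) $|X_p(\gamma_1)-X_p(\gamma_0)|\le|X_p(\gamma_0)|/k$;

(R2) $\sin\angle\big(X_p(\gamma_t),X_p(\gamma_{t'})\big)\ge k^{-4}|t-t'|$;

(R3) $|\cos\angle\big(X_p(\gamma_t),X_{p'}(\gamma_{t'})\big)|\le1/2$.

When $P=1$, only (R1) and (R2) are required. Every map on a regular segment has height at most $B$. An interval on a line of inputs is *regular for* a stack of layers if the stack maps it affinely onto a regular segment.

**Lemma 4** *Let $a,v$ be fixed maps such that the patches of $a$ are nonzero and have pairwise sines at least $1/k$. Suppose that $|X_p(v)|\le k|X_p(a)|$ for all $p$, and that*
$$\max_p\operatorname{dist}\big(X_p(v),\mathbb RX_p(a)\big)\ge k^{-4}\max_p|X_p(a)|.$$
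*Apply $L$ layers to the line $a+\tau v$, where $C\log k\le L\le d$. With probability $1-o(1)$, there is $r\in[k^{-4}3^{-L},\frac12]$ such that every interval which contains $\tau=0$ and has length between $r$ and $2r$ is regular.*

*Proof:* After $\ell$ layers, let $A_p$ be a patch at $\tau=0$, and write its derivative in $\tau$ as $\lambda_pA_p+A_p^\perp$ with $A_p^\perp\perp A_p$. Put $\alpha_\ell(p)=|A_p|^2$ and $\beta_\ell(p)=|A_p^\perp|^2$. Let $\omega_\ell$ and $\Omega_\ell$ be the minimum and the maximum of the angular speeds $|A_p^\perp|/|A_p|$. Let $s_\ell$ be the maximum of the relative speeds $|\lambda_pA_p+A_p^\perp|/|A_p|$.

At position $p$, the next output and its derivative are
$$|A_p|\Phi(g)\qquad\text{and}\qquad\lambda_p|A_p|\Phi(g)+|A_p^\perp|\Psi,$$
where $\Psi=k^{-1/2}\Pi(\phi'(g)\circ\xi)$ and $g,\xi$ are independent standard Gaussian vectors. By (3), with probability $1-o(1)$, the Gram matrix of $(\Phi(g),\Psi)$ is within $0.01$ of $\operatorname{diag}(1,\chi)$ at every position and layer. If $\mathcal A$ denotes averaging over the shifts in $F$, it follows that
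$$0.99\,\mathcal A\alpha_\ell\le\alpha_{\ell+1}\le1.01\,\mathcal A\alpha_\ell,\qquad\beta_{\ell+1}\ge1.45\,\mathcal A\beta_\ell,\qquad s_{\ell+1}\le s_\ell+2\Omega_\ell\le3s_\ell .$$
In particular, $\omega_{\ell+1}\ge1.19\,\omega_\ell$.

Since $F$ contains $0$ and generates $\Lambda$, all entries of $\mathcal A^P$ are positive. Hence $\omega_P\ge ck^{-4}$. For $\ell\ge P$, the values $\alpha_\ell(p)$ are also comparable to one another, and $\omega_{\ell+P}\ge c\,\Omega_\ell$. Therefore $\Omega_\ell\le C\,1.19^{\ell-L}\omega_L$ for $P\le\ell\le L-P$. For $\ell\le P$, we have $s_\ell\le3^Pk\le1.1^{-L}\omega_L$, because $L\ge C\log k$. Sum the increments of $s_\ell$, and use the factor $3$ for the last $P$ layers. This gives
$$s_\ell\le C\,1.1^{\ell-L}\omega_L\qquad(0\le\ell\le L). \tag{8}$$

Set $r=k^{-3}/\omega_L$. It lies in the stated range because $1\le\omega_L\le3^Lk$. As long as the earlier layers are affine, neuron $j$ of layer $\ell+1$ keeps its sign while $|\tau|s_\ell<|g_j|/(|g_j|+|\xi_j|)$. This ratio is below $u$ with probability $O(u)$. Except with probability $O(1/k)$, it therefore exceeds $k^{-2}1.1^{\ell-L}$ for all neurons, positions and layers. By (8) and induction on $\ell$, all $L$ layers are affine on $|\tau|\le2r$.

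On this interval, each final patch moves by a relative amount $O(k^{-3})$, which gives (R1). The sine between its values at $\tau$ and $\tau'$ is at least $\omega_L|\tau-\tau'|/2$, which gives (R2). Finally, $a$ has height $O(\log k)$, so by Lemma 2 its image has height zero with probability $1-o(1)$. This gives (R3). ■

The next lemma says that partly resampling one matrix produces an almost orthogonal pattern of modified labels, except with probability $e^{-ckb}$. Inner products are taken in $L^2[0,1]$.

**Lemma 5** *Let $b\ge C\log k$, and feed a fixed regular segment $\gamma$ to layer $d-bB+1$, whose matrix is $W$. Let $V$ be a fixed subspace such that $|\operatorname{proj}_VX|\le0.6|X|$ for every patch $X$ on $\gamma$. Let $W'$ agree with $W$ on $V$ and be independently resampled on $V^\perp$. Put $U(t)=u_b(\gamma_t)$, and define $U'$ in the same way with $W'$ in place of $W$. Then, for even $M$ with $2\le M\le c_3k/2$,*
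$$\mathbb E\langle U,U'\rangle^M\le2^{-bM}.$$

*Proof:* Replace each patch $X$ by the two vectors
$$(\operatorname{proj}_VX,\operatorname{proj}_{V^\perp}X,0)\qquad\text{and}\qquad(\operatorname{proj}_VX,0,\operatorname{proj}_{V^\perp}X).$$
Applying one Gaussian matrix to these reproduces the joint law of $WX$ and $W'X$. Correlations between the two copies are at most $0.36$ in absolute value.

Let $t_1,\dots,t_M$ be at mutual distance at least $\Delta=2^{-10b}$. By (R2) and (R3), the resulting $2M$ images have $\delta\ge k^{-4}\Delta$, and trivially $\|E\|\le k$. Their height is at most $146b+O(\log k)\le150b$, so their level is at most $b/4$. Since $K\ge4$, Lemma 3 gives
$$\Big|\mathbb E\prod_{i=1}^MU(t_i)U'(t_i)\Big|\le K^{-bM}\le4^{-bM}. \tag{9}$$

To dispose of nearby points, we use elementary symmetric polynomials, as in tail bounds under limited independence [19]. Split $[0,1]$ into intervals of length $\Delta$ and keep every other one. Let $z_j$ be the integral of $UU'$ over the $j$-th retained interval, and put $z=\sum z_j$. Since $|UU'|\le4^b$, we have $\sum z_j^2\le\sigma^2$ with $\sigma=8^{-b}$. Let $e_M$ be the elementary symmetric polynomial of degree $M$ in the $z_j$. By (9), $|\mathbb E\,M!\,e_M|\le4^{-bM}$.

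For complex $u$, we have $|(1+u)e^{-u}|\le e^{|u|^2/2}$. By Cauchy's estimate on the circle of radius $1/\sigma$, the $j$-th Taylor coefficient of $\zeta\mapsto e^{-z\zeta}\prod_i(1+z_i\zeta)$ is at most $2\sigma^j$ in absolute value. Multiplying by $e^{z\zeta}$ and comparing coefficients of $\zeta^M$ gives
$$|M!\,e_M-z^M|\le2\sum_{j=1}^M(M\sigma)^j|z|^{M-j}\le\tfrac12\big(z^M+(8M\sigma)^M\big).$$
Thus $z^M\le2M!\,e_M+(8M\sigma)^M$. As $8M\le2^b$, we get $\mathbb Ez^M\le3\cdot4^{-bM}$. The discarded intervals obey the same bound, so
$$\mathbb E\langle U,U'\rangle^M\le3\cdot2^M4^{-bM}\le2^{-bM}.\qquad■$$

### D. Adding up the information

*Proof of Theorem 3:* The hypothesis says that $\mathbb E[\hat y(x)y_\theta(x)]\ge2\eta$. Approximate the density of $\mathcal D_T$, within $\eta$ in $L^1$, by a finite mixture of uniform distributions on axis-parallel cubes. For one of these finitely many cubes,
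$$\mathbb E[\hat y(x)y_\theta(x)]\ge\eta, \tag{10}$$
where from now on $x$ is uniform on that cube and independent of $(Z,\theta)$.

*Step 1: stages.* Let $L_0=\lceil C\log k\rceil$, with $C$ large. A *stage* consists of the layers $L+1,\dots,L+L_0+1$, where $L\ge L_0$ and $d-L-L_0=bB\ge d/2$ for an integer $b$. If the constant in (1) is large, we can choose $cd/\log k$ disjoint stages.

For a given stage, let $\theta'$ denote its first $L_0$ matrices, $W$ its last matrix, and $\theta_>$ all later weights. The chain rule, applied from the output backward, gives
$$I(Z;\theta)\ge\sum_{\text{stages}}I(Z;\theta',W\mid\theta_>).$$
It suffices to show that each term is at least $ck^2d$.

*Step 2: removing the earlier layers.* Consider the chord of the cube through $x$ in the first coordinate direction, parametrized by $[0,1]$. Since $n_0|F|\ge2$, almost surely no two patches of $x$ are parallel, and some patch has positive angular speed along the chord. The hypotheses of Lemma 4 therefore hold with probability $1-o(1)$.

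Consequently, with probability $1-o(1)$, the point $x$ lies in a dyadic interval of length at least $k^{-4}3^{-d}$ which is regular for the first $L$ layers. Let $\mathcal I$ be the largest such interval. Maximal regular dyadic intervals have disjoint interiors. So, given the chord, $\mathcal I$ and $(Z,\theta)$, the point $x$ is uniform on $\mathcal I$.

Rescale the image of $\mathcal I$ so that its first endpoint has norm one. Round it to a member $\gamma$ of a fixed $\frac12e^{-C_0d}$-net of such regular segments. A segment has $2kP$ coordinates, so the net has size $e^{O(kd)}$. Let $\Xi$ record $\gamma$ and the length of $\mathcal I$. Let $Y:[0,1]\to[-1,1]$ be the restriction of $\hat y$ to $\mathcal I$, reparametrized. If $\mathcal I$ does not exist, record this in $\Xi$, put $Y=0$, and let $\gamma$ be a fixed regular segment.

The pair $(x,\Xi)$ is independent of $(\theta',W,\theta_>)$, and $Y$ is a function of $(Z,x,\Xi)$. By (10) and Lemma 1,
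$$\mathbb E\int_0^1Y(t)\operatorname{label}(\gamma_t)\,dt\ge\eta-o(1). \tag{11}$$
Since $x$ is independent of $(Z,\theta)$ and $\Xi$ takes $e^{O(kd)}$ values,
$$I(Z;\theta',W\mid\theta_>)\ge I(Z;W\mid\theta',\theta_>,x,\Xi)-Ckd. \tag{12}$$
Thus all the earlier layers together cost only $O(kd)$.

*Step 3: probes.* Draw $t_1,\dots,t_N$ uniformly from $[0,1]$, independently of each other and of everything else. Let $\mathcal I_i$ be the largest dyadic subinterval of $\gamma$ which contains $t_i$ and is regular for the layers $\theta'$. By Lemma 4, it exists with probability $1-o(1)$. Call its image $\gamma^i$ the $i$-th *probe*. Let $V_i$ be the span of all patches on those of the first $i$ probes which exist. Then $\dim V_i\le2Pi$.

Call probe $i$ *fresh* if it exists and every normalized patch of the image of $\gamma_{t_i}$ has a projection of norm at most $1/2$ on $V_{i-1}$. By (R1), a fresh probe satisfies the hypothesis of Lemma 5 with $V=V_{i-1}$. We claim that, for $N=\lfloor ck\rfloor$ with $c$ small,
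$$\Pr[\text{probe }i\text{ is not fresh}]\le\eta/8. \tag{13}$$

To see this, replace $t_i$ by $N_0=\lfloor c_2k/P\rfloor$ independent copies. With probability $1-o(1)$, they are $k^{-3}$-separated, so the corresponding points of $\gamma$ form a configuration of height $O(\log k)\le L_0$. By Lemma 2, its height after the layers $\theta'$ is zero with probability $1-o(1)$. In that case, the squared projections of all its normalized patches on $V_{i-1}$ sum to at most $(1+\varepsilon)\dim V_{i-1}\le4PN$. At most $16PN$ of the copies can then violate the projection condition. The probability in (13) is therefore at most $16PN/N_0+o(1)$, which proves the claim.

Let $\mathcal F_i$ be generated by $\theta',\theta_>,x,\Xi,t_1,\dots,t_N$ and the restriction $W_{V_i}$ of $W$ to $V_i$. By the chain rule,
$$I(Z;W\mid\theta',\theta_>,x,\Xi)\ge\sum_{i=1}^NI(Z;W_{V_i}\mid\mathcal F_{i-1}). \tag{14}$$

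*Step 4: each probe contributes order $kd$.* Fix $i$. If probe $i$ is fresh, let $Y_i$ be the restriction of $Y$ to $\mathcal I_i$, reparametrized by $[0,1]$, and put
$$U(t)=u_b(\gamma^i_t),\qquad U^\circ(t)=\operatorname{label}(\gamma^i_t).$$
Otherwise let all three functions be zero. Note that $Y_i$ is determined by $Z$ and $\mathcal F_0$, while $U$ is determined by $\mathcal F_i$.

As in Step 2, $t_i$ is conditionally uniform on $\mathcal I_i$. So (11) and (13) give $\mathbb E\langle Y_i,U^\circ\rangle\ge3\eta/4$. This inner product is at most $1$, so it is at least $\eta/2$ with probability at least $\eta/4$. The probe and its freshness are independent of $(W,\theta_>)$, and Lemma 3(ii) gives $\mathbb E\int|U-U^\circ|\le3/K=\eta^2/32$. By Markov's inequality, the event $\mathcal E=\{\langle Y_i,U\rangle\ge\eta/4\}$ satisfies
$$\Pr[\mathcal E]\ge\eta/8. \tag{15}$$

Let $Q$ be the law under which $\mathcal F_{i-1}$ has its original distribution, while $Z$ and $W_{V_i}$ keep their conditional laws given $\mathcal F_{i-1}$ but are conditionally independent. The $i$-th term of (14) is the Kullback–Leibler divergence of the true law from $Q$.

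Let $M$ be the largest even integer not exceeding $c_3k/2$, and let $U'$ be a conditionally independent copy of $U$ given $\mathcal F_{i-1}$. Since $\|Y_i\|\le1$,
$$\mathbb E_Q\big[\langle Y_i,U\rangle^M\mid Z,\mathcal F_{i-1}\big]=\big\langle Y_i^{\otimes M},\mathbb E[U^{\otimes M}\mid\mathcal F_{i-1}]\big\rangle\le\mathbb E\big[\langle U,U'\rangle^M\mid\mathcal F_{i-1}\big]^{1/2}.$$
The copy $U'$ is obtained by resampling $W$ on $V_{i-1}^\perp$. Apply Jensen's inequality, and then Lemma 5 conditionally on $\theta',x,\Xi,t_1,\dots,t_N$. This yields $\mathbb E_Q\langle Y_i,U\rangle^M\le2^{-bM/2}$, and hence
$$Q[\mathcal E]\le(4/\eta)^M2^{-bM/2}\le2^{-bM/4}. \tag{16}$$
By the data processing inequality, (15) and (16) imply
$$I(Z;W_{V_i}\mid\mathcal F_{i-1})\ge\Pr[\mathcal E]\log\frac1{Q[\mathcal E]}-\log2\ge ckd,$$
since $b\ge d/(2B)$ and $M\ge ck$.

By (12) and (14), each stage contributes at least $N\cdot ckd-Ckd\ge c'k^2d$. Summing over the $cd/\log k$ stages proves (2). ■

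## V. Conclusion

We determined the sample complexity of a Gaussian rectified CNN with mean subtraction, up to a factor logarithmic in the number of channels. It equals the number of weights times the depth, for every input distribution with a density. The depth factor in the VC bound therefore does not depend on designed weights, adversarial inputs or a poor training algorithm. For this architecture, an explanation of learning from much smaller samples must use the fact that natural labels are far simpler than those of a typical network.

Three questions remain open. We do not know whether the factor $\log k$ in (2) can be removed. Our constants, including the required number of channels, depend on the image size, and the correct dependence is unknown. Finally, the proof uses the piecewise linearity of the layers, so tanh units and local divisive normalization would need an additional argument.

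## References

[1] M. Kabkab, E. Hand, and R. Chellappa, "On the size of convolutional neural networks and generalization performance," in *ICPR*, 2016.

[2] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, 1998.

[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *Journal of Machine Learning Research*, vol. 20, 2019.

[4] M. Kohler, A. Krzyżak, and B. Walter, "On the rate of convergence of image classifiers based on convolutional neural networks," *arXiv:2003.01526*, 2020.

[5] P. Koiran and E. D. Sontag, "Neural networks with quadratic VC dimension," *Journal of Computer and System Sciences*, vol. 54, 1997.

[6] G. Vardi, G. Yehudai, and O. Shamir, "On the optimal memorization power of ReLU neural networks," in *ICLR*, 2022.

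[7] H. J. Jeon and B. Van Roy, "An information-theoretic framework for deep learning," in *NeurIPS*, 2022.

[8] G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, and D. Soudry, "How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers," in *ICML*, 2024.

[9] S. Madhow and Y.-X. Wang, "'Deep lifts': Neural networks can generalize even with the dumbest optimizer," *arXiv:2610.23009*, 2026.

[10] A. Das, S. Gollapudi, R. Kumar, and R. Panigrahy, "On the learnability of deep random networks," *arXiv:1904.03866*, 2019.

[11] N. Agarwal, P. Awasthi, and S. Kale, "A deep conditioning treatment of neural networks," *arXiv:2002.01523*, 2020.

[12] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, "Exponential expressivity in deep neural networks through transient chaos," in *NIPS*, 2016.

[13] A. Joudaki, H. Daneshmand, and F. Bach, "On the impact of activation and normalization in obtaining isometric embeddings at initialization," *arXiv:2305.18399*, 2023.

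[14] D. Dolgopyat, V. Kaloshin, and L. Koralov, "Sample path properties of the stochastic flows," *Annals of Probability*, vol. 32, 2004.

[15] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM Journal on Computing*, vol. 17, 1988.

[16] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension," *Journal of Combinatorial Theory, Series A*, vol. 69, 1995.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Advances in Mathematics*, vol. 280, 2015.

[19] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM Journal on Discrete Mathematics*, vol. 8, 1995.
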